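# Completion of ultrametric matrices using selective entries: the optimal tradeoff between queries and error

Claude

*Autonomous unpublished manuscript*

***Abstract*—Singh, Krishnamurthy, Balakrishnan and Xu showed that an $n\times n$ ultrametric matrix with a balanced tree can be completed from $n\,\mathrm{polylog}\,n$ selectively chosen noisy entries. They asked how the error depends on the number $T$ of entries. We answer this question at any constant signal-to-noise ratio. For balanced binary trees, entries at most $\beta^*$ and noise variance $\sigma^2$, the minimax squared Frobenius error is of order**

$$\beta^{*2}n^2e^{-\Theta(T/n)}+\frac{\sigma^2n^2\log^2n}{T}+\sigma^2n .$$

**For $T\gg n\log n$ and polynomially bounded entries, we determine it up to a factor $1+o(1)$. In particular, $n\log^2n$ entries give error $O(\sigma^2n)$. This improves the earlier bound by a factor of order at least $\log^4n$, matches the order attainable from the whole matrix, and is impossible with $o(n\log^2n)$ entries. The rates are attained by a polynomial-time algorithm that needs no balance assumption.**

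## I. Introduction

Measuring all pairwise interactions in a large system is rarely affordable, so most entries of the data matrix must be inferred from a few. This is well understood for matrices of low rank [2], [3]. Similarities generated by a tree, such as delay covariances in a network or alignment scores between species, have a different structure. They form *ultrametric* matrices, which are hierarchically block constant and may have full rank.

Singh et al. [1] showed that selective sampling can complete such matrices. They assume a balanced binary tree and a constant ratio between the gap separating successive levels and the noise level $\sigma$. From $O(ns\log n)$ entries they recover the blocks of size at least $s$ and obtain squared Frobenius error $O(\beta^{*2}ns^2)$, where $\beta^*$ bounds the entries. Their theorems take $s\ge\log^2n$, and a remark allows $s\asymp\log n$ when the parameters are known. The resulting bound is at best $O(\beta^{*2}n\log^2n)$ from $O(n\log^2n)$ entries. The gap forces $\beta^*\gtrsim\sigma\log n$, so this is of order at least $\sigma^2n\log^4n$. They leave open the tradeoff between entries and accuracy, as well as noisy completion without balance.

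The related work we know of concerns recovery of the tree. With noisy similarities, $O(n\log^2n)$ queries find the clusters of logarithmic size in a balanced hierarchy [4], [5]. With exact distances and bounded degree, $\Theta(n\log n)$ queries are sufficient and necessary [6], [7]. Insertion algorithms use $O(n\log n)$ triplet queries [8], also under noise that is redrawn at each query [9], or $O(n\log n)$ quartet queries under permanent noise [10]. These results do not determine the error of the completed matrix. Blocks of constant size cannot be identified reliably, and the entries that best reveal the tree need not be those that best estimate its values.

We prove three results.

1. For every tree of bounded branching, a polynomial-time algorithm reading $T\ge Cn\log n$ entries has error $O(\sigma^2W^2/T+\sigma^2n)$, where $W$ is an explicit function of the tree. This is optimal for each tree, even among algorithms that are told the tree (Theorems 1 and 2).
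2. For balanced binary trees, the minimax error has the three-term form in the abstract, at all budgets from $n$ to a constant fraction of the matrix (Theorem 3).
3. For the same class and $T\gg n\log n$, the minimax error is $(1+o(1))\,\sigma^2(\kappa n+a_\eta n^2\log^2n/T)$. Here $a_\eta$ is explicit, and $\kappa\sigma^2n$ is the asymptotic minimax error when every entry is seen (Theorem 4).

Section II gives the model. Section III recovers the large blocks, and Section IV uses them to estimate the matrix. Section V proves optimality, and Section VI lists what remains open.

## II. Problem Setup

Consider a rooted tree with leaves $[n]=\{1,\dots,n\}$ in which every internal node has between 2 and $k$ children. We identify a node with its set of leaves and call the internal nodes *blocks*. Each block $S$ has a value $\beta_S\in[0,\beta^*]$, with
$$\beta_{S'}\ge\beta_S+\gamma\qquad\text{for all blocks }S'\subsetneq S .$$
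Here $0<\gamma\le\beta^*$ is the gap. For $i\ne j$, we set $M^*_{ij}=\beta_S$, where $S$ is the smallest block containing $i$ and $j$.

A query to $\{i,j\}$ returns $M_{ij}=M^*_{ij}+N_{ij}$, with one independent $N_{ij}\sim\mathcal N(0,\sigma^2)$ for each unordered pair. Repeating a query gives nothing new. An algorithm may be adaptive and randomized, and must respect its budget on every run. Its *risk* is $\mathbb E\|\widehat M-M^*\|_F^2$. The norm omits the diagonal, which can be read directly at the cost of $n$ queries and $\sigma^2n$ risk.

The signal-to-noise ratio $\rho=\gamma/\sigma$ and the branching bound $k$ are arbitrary constants. Algorithms know $k,\gamma,\sigma,\beta^*$. The letters $c,C$ denote positive constants that depend only on $k$ and $\rho$ and may change between occurrences. Logarithms are natural unless indicated. A binary tree is *$\eta$-balanced* if each child of each block $S$ has size at least $\eta|S|$.

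For $A\subseteq[n]$ with $|A|\ge2$, let $\bar A$ be the smallest block containing $A$, and put $\beta_A=\beta_{\bar A}$. The *children of $A$* are its nonempty intersections with the children of $\bar A$. We write $\mathrm{top}(A)$ for the largest child, breaking ties by smallest element. The *blocks of $A$* are its intersections with blocks that have at least two elements. They form the tree of the submatrix on $A$.

### A. Complexity of Ultrametric Trees

Let $w_S$ be the number of unordered pairs whose smallest block is $S$, and define
$$W=\sum_S\sqrt{w_S}.$$
A complete binary tree has $W=\frac n2\log_2n$, and a caterpillar has $W\sim\frac23n^{3/2}$. Let $H$ denote entropy, with $H(p)$ the binary entropy for scalar $p$, and put
$$a_\eta=\frac{2\eta(1-\eta)}{H(\eta)^2}.$$

**Lemma 1.** *Every tree satisfies $cn\log n\le W\le n^{3/2}$. An $\eta$-balanced binary tree satisfies $2W^2\le a_\eta n^2\log^2n$.*

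*Proof:* There are fewer than $n$ blocks and $\sum w_S=\binom n2$, so Cauchy–Schwarz gives $W\le n^{3/2}$. Let $p_S$ be the vector of proportions of the children $D$ of $S$. Since $|S|H(p_S)=|S|\log|S|-\sum_D|D|\log|D|$, telescoping gives
$$\sum_S|S|H(p_S)=n\log n.\tag{1}$$
If the largest proportion is $1-q$, then $2w_S/|S|^2=1-\|p_S\|_2^2\ge q$, while $H(p_S)\le H(q)+q\log k\le C\sqrt q$. Hence $\sqrt{w_S}\ge c|S|H(p_S)$, and (1) gives the lower bound.

A binary split with proportions $p\le1-p$ has $\sqrt{w_S}=|S|\sqrt{p(1-p)}$. The derivative of $H(p)/\sqrt{p(1-p)}$ has the sign of $(1-p)\log(1-p)-p\log p$. This function is concave on $[0,1/2]$ and vanishes at both ends, so it is nonnegative. Thus $p\ge\eta$ implies $\sqrt{w_S}\le\sqrt{a_\eta/2}\,|S|H(p)$, and (1) applies again. ∎

## III. Recovery of ultrametric tree

This section builds the tool we need for completion. We insert indices one at a time, as in [8]–[10], and maintain only the blocks above a size threshold.

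### A. Splitting a Fully Observed Set

The first routine compares rows by counting agreements, in the spirit of [5], [12]. It chooses its threshold from the data. Put
$$\psi(u)=\mathbb E\,\mathrm{sign}(u+N_{12}),\qquad \alpha=\frac{\psi(\gamma)^2}{2k},\qquad\delta=\frac{\alpha^2}{100}.$$
Let $X_{il}(t)=1$ if $M_{il}>t$, and $X_{il}(t)=-1$ otherwise.

---
**Algorithm 1** SPLIT

**Input:** A set $B$ of size $m\ge2$ whose entries have all been read.

1. For $i\ne j$ in $B$, let $G_{ij}(t)=\frac1m\sum_{l\in B\setminus\{i,j\}}X_{il}(t)X_{jl}(t)$.
2. Let $\hat t$ be the smallest observed entry within $B$ such that $\min_{i\ne j}G_{ij}(\hat t)\le\delta$.
3. Join $i,j$ if $G_{ij}(\hat t)>\alpha/2$. Let $U$ be the largest connected component, breaking ties by smallest element. If $\hat t$ does not exist or $U=B$, take $U=\{\min B\}$.

**Output:** $U$, and the average $\hat\beta_B$ of $M$ over $U\times(B\setminus U)$.

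---

**Lemma 2.** *For fixed $B$, with probability at least $1-Ce^{-cm}$, we have $U=\mathrm{top}(B)$ and $|\hat\beta_B-\beta_B|\le\gamma/8$.*

*Proof:* By increasing $C$, we may assume $m\ge4k$. The mean of $G_{ij}(t)$ is
$$g_{ij}(t)=\frac1m\sum_{l}\psi(M^*_{il}-t)\,\psi(M^*_{jl}-t).$$
Note that
$$X_{il}(t)X_{jl}(t)=1-2\cdot\mathbf 1[\min(M_{il},M_{jl})\le t]+2\cdot\mathbf 1[\max(M_{il},M_{jl})\le t].$$
Summing either indicator over $l$ and dividing by $m$ gives a monotone function of $t$ with independent summands and a continuous mean. Apply Hoeffding's inequality with tolerance $\delta/8$ at the $O(1/\delta)$ points where that mean is a multiple of $\delta/8$. By monotonicity, the deviation is then at most $\delta/4$ everywhere. After a union bound over pairs, with probability at least $1-Ce^{-cm}$,
$$|G_{ij}(t)-g_{ij}(t)|\le\delta\qquad\text{for all }i\neq j\text{ and all }t.$$

Assume this event. If $i,j$ lie in different children of $B$, then for every $l$ at least one of $M^*_{il},M^*_{jl}$ equals $\beta_B$. Hence $g_{ij}(\beta_B)=0$. The functions $G_{ij}$ are right-continuous, jump only at observed entries, and equal $(m-2)/m>\delta$ below all of them. So $\hat t$ exists and $\hat t\le\beta_B$.

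Put $a=\psi(\beta_B-\hat t)\ge0$. Every factor in every $g_{ij}(\hat t)$ is at least $a$. The definition of $\hat t$ therefore gives $a^2(m-2)/m\le2\delta$, and so $a\le\alpha/5$. For $i,j$ in different children,
$$G_{ij}(\hat t)\le a+\delta<\alpha/2.$$
For $i,j$ in a common child of size at least $m/k$,
$$G_{ij}(\hat t)\ge\psi(\gamma)^2\frac{m/k-2}{m}-\delta\ge\alpha-\delta>\alpha/2.$$
Thus every component lies in one child, and every child of maximum size is a component. This gives $U=\mathrm{top}(B)$. Finally, the fixed cut defined by $\mathrm{top}(B)$ contains at least $m-1$ independent entries of mean $\beta_B$, so a Gaussian tail bound controls their average. ∎

### B. Locating a New Index

Fix an integer $s\ge1$ and a set $A$ with $|A|>s$. A block of $A$ is *large* if its size exceeds $s$. The *bag* $B_S$ of a large block $S$ is the union of its children that are not large. The bags partition $A$, and each has size at most $ks$.

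Form a *search tree* with two nodes $S^+,S^-$ for each large block $S$. The root is $A^+$. The only child of $S^+$ is $S^-$, and the children of $S^-$ are the nodes $D^+$ for the large children $D$ of $S$. Each node $v$ has a region $I_v\subseteq[n]$ and a threshold $\theta_v$:

- For $v=S^-$, put $I_v=\bar S$ and $\theta_v=\beta_S-\gamma/2$.
- For $v=S^+$, where $S$ has parent $P$, let $I_v$ be the child of $\bar P$ containing $S$, and put $\theta_v=\beta_P+\gamma/2$.
- For the root, put $I_v=[n]$ and $\theta_v=-\infty$.

Regions are nested along the search tree, and siblings have disjoint regions. The *position* of $x\notin A$ is the lowest node whose region contains $x$. It lies in the subtree of $v$ exactly when $x\in I_v$. For $v\in\{S^+,S^-\}$ and every $y\in S$, the gap gives
$$M^*_{xy}\ge\theta_v+\gamma/2\ \text{ if }x\in I_v,\qquad M^*_{xy}\le\theta_v-\gamma/2\ \text{ otherwise}.\tag{2}$$

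A *test at $v$* averages $M_{xy}$ over $r$ indices $y\in S$ not yet queried with $x$. It declares $x\in I_v$ if the average exceeds the current estimate of $\theta_v$. If that estimate is within $\gamma/8$, then by (2) the test errs with probability at most $e^{-9r\rho^2/128}$, conditionally on the past. Choose the constant $r$ so that this is at most $1/(10(k+1))$. We combine the tests by a multiplicative-weights search modelled on [11].

---
**Algorithm 2** LOCATE

**Input:** The large blocks of $A$, estimates of their values, and $x\notin A$.

Give every search node weight 1. Repeat $J=\lfloor s/(r(k+1))\rfloor$ times:

1. Let $v$ be the lowest node whose subtree carries more than half of the total weight.
2. Test at $v$ and at each of its children.
3. Halve the weight of every candidate position that contradicts at least one of these answers.

**Output:** A node of maximum weight.

---

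At most $s$ entries are read, so every large block always has enough unused indices.

**Lemma 3.** *Suppose the input was computed from entries within $A$, the large blocks are correct, and their estimated values are within $\gamma/8$. Conditionally on those entries, LOCATE returns the position of $x$ with probability at least $1-C|A|e^{-cs}$.*

*Proof:* Let $Z$ be the total weight of the wrong nodes divided by the weight of the true position. Initially $Z\le2|A|$. The tests of one round partition the search tree into $\{v\}$, the subtrees of its children, and the complement of the subtree of $v$. Every part other than $\{v\}$ carries at most half of the total weight.

If all answers are correct, exactly the nodes outside the true position's part are halved. They carry at least half of the wrong weight, so $Z$ is multiplied by at most $3/4$. Otherwise, which has conditional probability at most $1/10$, $Z$ at most doubles. Each round thus multiplies $\mathbb EZ$ by at most $7/8$. A wrong output requires $Z\ge1$, which has probability at most $2|A|(7/8)^J$. ∎

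### C. Growing the Tree

---
**Algorithm 3** GROW

**Input:** A set $A$ and an integer $1\le s<|A|$.

Read all pairs among the first $s+1$ indices. Make this set the only large block, and estimate its value by SPLIT. For each remaining index $x$ in turn, run LOCATE and update as follows.

- If the result is $S^+$, add $x$ to the strict ancestors of $S$ and create the block $S\cup\{x\}$. Estimate its value by averaging $M_{xy}$ over the first $s$ indices $y\in S$.
- If the result is $S^-$, put $B=B_S\cup\{x\}$, read the entries between $x$ and $B_S$, and add $x$ to $S$ and its ancestors. If $|B|>s$, compute $(U,\hat\beta_B)=\mathrm{SPLIT}(B)$ and continue:
  - If $\hat\beta_B>\hat\beta_S+\gamma/2$, create the block $B$ with estimate $\hat\beta_B$.
  - Otherwise, if $|U|>s$, create the block $U$ and estimate its value by $\mathrm{SPLIT}(U)$.

Abort if an update leaves a bag larger than $ks$ or a block with more than $k$ large children.

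**Output:** The large blocks and their estimated values.

---

**Proposition 1.** *GROW reads at most $(k+1)s|A|$ entries, including all entries within each output bag. With probability at least $1-C|A|^2e^{-cs}$, it returns exactly the large blocks of $A$, with all values estimated to within $\gamma/8$.*

*Proof:* Initialization costs at most $s$ entries per index. An insertion costs at most $s$ for LOCATE and $ks$ for the update. An index is compared with its whole bag on arrival, and bags never merge. This proves the first assertion.

Suppose the structure on the current set $A'$ is correct and the subroutines succeed. If the position is $S^+$, then $x\in I_{S^+}\setminus\bar S$ and $I_{S^+}\cap A'=S$. So $S\cup\{x\}$ is the one new block, and every $M^*_{xy}$ with $y\in S$ equals its value.

If the position is $S^-$, let $D$ be the child of $\bar S$ containing $x$. Then $|D\cap A'|\le s$, and the only possible new large block is $(D\cap A')\cup\{x\}\subseteq B$. Suppose $|B|>s$. If $B\subseteq D$, then $B$ is that block and $\beta_B\ge\beta_S+\gamma$. Otherwise $\beta_B=\beta_S$, and the new block exists exactly when $|\mathrm{top}(B)|>s$, in which case it is $\mathrm{top}(B)$. The comparison of estimates distinguishes these cases, so the update is correct.

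Before the first error, the sets passed to SPLIT and the entries averaged in the $S^+$ case are determined by $M^*$, $A$ and $s$ alone. We can therefore apply Lemma 2 and Gaussian tail bounds to these $O(|A|)$ *fixed* sets, although they overlap. Lemma 3 bounds the probability that the first error occurs in a given call to LOCATE. A union bound finishes the proof. ∎

## IV. Recovery of matrix entries

### A. Entries Within a Bag

Inside a bag, some splits will be wrong. To limit their cost, we keep each estimate close to the corresponding observation, as in the limited translation rules of Efron and Morris [13]. A mistake on a set of size $m$ then costs a polynomial in $m$, whatever $\beta^*$ is, while its probability is exponentially small in $m$.

---
**Algorithm 4** DENOISE

**Input:** A fully observed set $B$. If $|B|\le1$, stop.

1. Compute $(U,\hat\beta_B)=\mathrm{SPLIT}(B)$.
2. For $i\in U$ and $j\in B\setminus U$, let $\widehat M_{ij}=\widehat M_{ji}$ be the point of $[M_{ij}-\sigma|B|,\,M_{ij}+\sigma|B|]$ nearest to $\hat\beta_B$.
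3. Recurse on $U$ and $B\setminus U$.

---

**Lemma 4.** *For fixed $B$, the total squared error $Y_B$ of DENOISE satisfies $(\mathbb EY_B^4)^{1/4}\le C\sigma^2|B|$.*

*Proof:* Consider the error-free recursion that splits each set $Q$ into $\mathrm{top}(Q)$ and its complement. It splits a fixed family $\mathcal P$ of at most $|B|$ sets. Call $Q\in\mathcal P$ *bad* if SPLIT fails to return $\mathrm{top}(Q)$, or if $|N_{ij}|>\sigma|Q|$ for some pair in $Q$. By Lemma 2 and a Gaussian tail bound, this has probability at most $Ce^{-c|Q|}$.

Each branch of the actual recursion follows $\mathcal P$ until it meets a bad set. Suppose it visits a set $Q\in\mathcal P$ that is not bad. The intervals in step 2 contain the true value $\beta_Q$, so projecting onto them cannot increase the error. The error over the unordered pairs in the cut is at most $\sigma^2\xi_Q^2$, where $\xi_Q\sim\mathcal N(0,1)$ is the standardized noise sum over that fixed cut.

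If it visits a bad set $Q$, every pair in $Q$ eventually receives an estimate within $\sigma|Q|$ of its observation. Therefore
$$\frac{Y_B}2\le\sum_{Q\in\mathcal P}\Big(\sigma^2\xi_Q^2+\mathbf 1[Q\text{ bad}]\sum_{\{i,j\}\subseteq Q}(\sigma|Q|+|N_{ij}|)^2\Big).$$
By Hölder's inequality, each summand has $L^4$ norm at most $C\sigma^2(1+|Q|^4e^{-c|Q|/8})\le C\sigma^2$. The triangle inequality in $L^4$ gives the result. ∎

### B. The Whole Matrix

We divide the budget into $T_1$ entries for the tree and $T_2$ entries for the values. The second part is distributed by Neyman allocation [14]. Let $c_0$ be an exponent constant valid in both Lemma 3 and Proposition 1, and set
$$s=\Big\lfloor\frac{T_1}{(k+2)n}\Big\rfloor,\qquad u=\lfloor e^{c_0s/32}\rfloor .$$
Let $s_0\ge1$ be a constant such that $u\ge2s$ whenever $s\ge s_0$.

---
**Algorithm 5** COMPLETE

**Input:** Integers $T_1\ge0$ and $T_2\ge1$. Use the first case that applies.

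**(a) $s\ge n$.** Read the whole matrix and run DENOISE on $[n]$.

**(b) $s\ge(4/c_0)\log n$.** Run $\mathrm{GROW}([n],s)$, and run DENOISE on every bag. For a large block $S$, let $K_S$ be the set of pairs in $S$ that lie neither within $B_S$ nor within a large child. Put $W'=\sum_S\sqrt{|K_S|}$. Estimate all entries of each nonempty $K_S$ by the average of its lexicographically first
$$t_S=\min\big\{|K_S|,\ \lceil T_2\sqrt{|K_S|}/W'\rceil\big\}$$
entries.

**(c) $s\ge s_0$.** Draw a uniformly random set $A$ of $u^2$ indices and run $\mathrm{GROW}(A,s)$. Run LOCATE on every $x\notin A$, without inserting it. Group the pairs outside $A$ by the lowest common ancestor $v$ of their two reported positions. Estimate each nonempty group $K_v$ by the average over a uniformly random subset of $\min(u,|K_v|)$ of its entries. Put zero in the rows and columns of $A$.

**(d)** Otherwise, or if GROW aborts, use the zero matrix.

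**Output:** The estimate, with entries clipped to $[0,\beta^*]$.

---

**Theorem 1.** *COMPLETE runs in polynomial time and reads at most $T_1+T_2$ entries. For every matrix in the model of Section II,*
$$\mathbb E\|\widehat M-M^*\|_F^2\le C\beta^{*2}n^2e^{-cT_1/n}+\frac{2\sigma^2W^2}{T_2}+C\sigma^2n.\tag{3}$$
*Moreover, there are constants $C_1,n_0$ such that for $T_1=\lceil C_1n\log n\rceil$ and $n\ge n_0$, with probability at least $1-1/n$ and for any $\beta^*$,*
$$\|\widehat M-M^*\|_F^2\le C\sigma^2\big(W^2/T_2+n\big).\tag{4}$$

*Proof:* Every step takes polynomially many arithmetic operations. Case (a) follows from Lemma 4. When $s<s_0$, the first term of (3) covers the trivial bound $\beta^{*2}n^2$.

*Case (b).* The number of entries read is at most $(k+1)sn+T_2+n\le T_1+T_2$. GROW fails with probability at most $Cn^2e^{-c_0s}\le Ce^{-c_0s/2}$, which accounts for the first term of (3).

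When GROW succeeds, the output equals that of the same procedure supplied with the true large blocks. It suffices to bound the error of this ideal procedure, before clipping. Its bags and sampled entries are nonrandom.

Every pair lies within a bag or in exactly one $K_S$. The pairs in $K_S$ have smallest block $S$, so $|K_S|\le w_S$ and $W'\le W$. The error outside the bags is $\sum_Sb_S\xi_S^2$, summed over nonempty $K_S$, where the $\xi_S$ are independent standard Gaussians and
$$b_S=\frac{2\sigma^2|K_S|}{t_S}\le2\sigma^2\Big(1+\frac{W\sqrt{|K_S|}}{T_2}\Big).$$
Its expectation is thus at most
$$\frac{2\sigma^2W^2}{T_2}+2\sigma^2\,\#\{S:K_S\ne\emptyset\}.\tag{5}$$
By Lemma 4 the bags contribute at most $C\sigma^2n$. This proves (3) in case (b).

For (4), choose $C_1$ so that case (b) applies with $s\asymp\log n$. GROW then fails with probability $O(n^{-2})$. Let $b=\max_Sb_S\le2\sigma^2(1+nW/T_2)$. Since $\mathbb Ee^{t\xi^2}\le e^{2t}$ for $0\le t\le1/4$, Markov's inequality gives
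$$\sum_Sb_S\xi_S^2\le2\sum_Sb_S+8b\log n$$
with probability at least $1-n^{-2}$. By Lemma 1, $b\log n\le C\sigma^2(n+W^2/T_2)$.

The errors $Y_B$ of different bags are independent, and $\sum_B|B|^2\le ksn$. Lemma 4 gives
$$\mathbb E\Big(\sum_B(Y_B-\mathbb EY_B)\Big)^4\le3\Big(\sum_B\|Y_B-\mathbb EY_B\|_{L^4}^2\Big)^2\le C\sigma^8s^2n^2 .$$
So their sum exceeds its mean by $\sigma^2n$ with probability $O(s^2/n^2)$. The three failure probabilities add up to less than $1/n$ for large $n$, which proves (4).

*Case (c).* Here $2s\le u\le n^{1/8}$. There are at most $2u^2$ groups, so at most $(k+1)sn+2u^3\le T_1$ entries are read. We show that the risk is at most $C\beta^{*2}n^2/u$, which implies (3). The rows and columns of $A$ cost at most $2u^2n\beta^{*2}$. GROW fails with probability at most $Cu^4e^{-c_0s}\le C/u$. Both contributions are within the claimed bound, so suppose GROW succeeds.

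The groups depend only on $A$ and on entries with an index in $A$. The noise on their own entries is therefore fresh. Write $\beta_v=\beta_S$ for $v\in\{S^+,S^-\}$. The variance of a sample average is at most the population variance, and the mean minimizes the sum of squared deviations. Hence the conditional expected error on $K_v$ is at most
$$2\sum_{\{x,y\}\in K_v}(M^*_{xy}-\beta_v)^2+\sigma^2\big(1+|K_v|/u\big).$$
The noise terms sum to at most $C\beta^{*2}n^2/u$, because $\sigma\le\beta^*/\rho$. Each index is mislocated with probability at most $C/u$ by Lemma 3. Pairs containing such an index therefore contribute at most $C\beta^{*2}n^2/u$ to the expected sum of squared deviations.

Let $\mu$ be the largest number of indices sharing a true position. Consider a correctly located pair in $K_v$.

- If neither index is at $v$, then $v=S^-$ for some $S$, and the indices lie in different children of $\bar S$. The deviation $M^*_{xy}-\beta_v$ is zero. The same holds if $v=S^-$ and exactly one index is at $v$.
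- Pairs with both indices at $v$ contribute at most $n\mu\beta^{*2}$, summed over all $v$.
- Suppose $x$ is at $v=S^+$ and $y$ is strictly below $v$. Then $M^*_{xy}\in[\beta_P,\beta_S]$, where $P$ is the parent of $S$ and $\beta_P=0$ if $S=A$. For fixed $y$, the lengths of these intervals along its ancestors sum to at most $\beta^*$. These pairs also contribute at most $n\mu\beta^{*2}$.

It remains to show that $\mathbb E\mu\le Cn/u$. Order $[n]$ so that every block is an interval. Cut the order into segments of length $\lceil n/u\rceil$, the last possibly shorter. A full segment contains on average at least $u\ge2s$ elements of $A$. By the Chernoff bound for sampling without replacement, all full segments contain more than $s$ such elements, except with probability at most $ue^{-u/8}$.

On this event, an interval with at most $s$ elements of $A$ has length at most $4n/u$. The indices at a position $S^-$ lie in at most $k$ such intervals, and those at $S^+$ lie in at most two. Thus $\mathbb E\mu\le4kn/u+nue^{-u/8}\le Cn/u$. ∎

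*Remark:* For balanced binary trees, (4) and Lemma 1 give error $O(\sigma^2n\log n)$ from $O(n\log n)$ entries, and $O(\sigma^2n)$ from $n\log^2n$ entries. Neither bound involves $\beta^*$.

## V. Limits on recovery

### A. A Lower Bound for Every Tree

The *depth* $\Delta$ of a tree is the largest number of blocks containing one index. The gap already forces $\beta^*\ge\gamma(\Delta-1)$. We ask for about twice this range, so that the values are free to vary.

**Theorem 2.** *Fix any tree, suppose $\beta^*\ge2\gamma\Delta$, and put $\lambda=4\pi^2/\rho^2$. Every algorithm reading at most $T$ entries, even if it is given the tree, has worst-case risk over matrices with this tree at least*
$$\max\Big\{\frac{2\sigma^2W^2}{T+\lambda n},\ \frac{2\sigma^2(n-1)}{(k-1)(1+\lambda)}\Big\}.$$

*Proof:* We use the van Trees argument [15]. If $S$ has $j$ strict ancestors, draw $\beta_S$ from the density $f(\beta)=(2/\gamma)\sin^2(\pi\beta/\gamma)$ on $[2j\gamma,(2j+1)\gamma]$, independently over blocks. Every resulting matrix is admissible, and $\int f'^2/f=\lambda/\sigma^2$.

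We may assume that the algorithm reads exactly $\min(T,\binom n2)$ distinct entries and outputs values in $[0,\beta^*]$. Given its internal randomness, the answers $y_1,y_2,\dots$ have density proportional to $\prod_t\exp(-(y_t-M^*_{e_t})^2/2\sigma^2)$, where the pair $e_t$ is a function of the earlier answers. The derivative in $\beta_S$ of the log joint density of values and answers is
$$L_S=\frac{f'(\beta_S)}{f(\beta_S)}+\frac1{\sigma^2}\sum_t\mathbf 1[e_t\text{ has smallest block }S]\,(y_t-\beta_S).$$
Each term of the sum has mean zero given the values and the past. Hence $\mathbb EL_S^2=(\lambda+\tau_S)/\sigma^2$, where $\tau_S$ is the expected number of queries with smallest block $S$.

Since $f$ vanishes at the ends of its interval, integration by parts in $\beta_S$ gives $\mathbb E[(\widehat M_{ij}-\beta_S)L_S]=1$. By Cauchy–Schwarz,
$$\mathbb E(\widehat M_{ij}-\beta_S)^2\ge\frac{\sigma^2}{\tau_S+\lambda}.\tag{6}$$
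The average risk is thus at least $2\sigma^2\sum_Sw_S/(\tau_S+\lambda)$. The first bound follows from $\sum\tau_S\le T$ and Cauchy–Schwarz. The second follows because $\tau_S\le w_S$ and there are at least $(n-1)/(k-1)$ blocks. ∎

*Remark:* Suppose also that $\beta^*/\gamma\le n^{O(1)}$. Theorems 1 and 2 then match up to constants for each tree, once $T$ is a sufficiently large multiple of $n\log n$. If $n\log n\ll T\ll W^2/n$, take $T_1=\lfloor\sqrt{Tn\log n}\rfloor$ and $T_2=T-T_1$. Both bounds become $(2+o(1))\sigma^2W^2/T$, so in this range knowing the tree gives no first-order advantage.

### B. The Tradeoff for Balanced Trees

Fix $0<\eta\le1/3$. Splitting as evenly as possible shows that $\eta$-balanced binary trees exist for every $n$. Their depth is at most $\eta^{-1}\log n$. From now on assume
$$\beta^*\ge3\gamma\eta^{-1}\log n,$$
and allow constants to depend on $\eta$. Let $R_n(T)$ be the minimax risk with $T$ entries over all admissible matrices with such trees.

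**Theorem 3.** *For $n\le T\le n^2/72$,*
$$R_n(T)\ge c\Big(\beta^{*2}n^2e^{-CT/n}+\frac{\sigma^2n^2\log^2n}{T}+\sigma^2n\Big),$$
$$R_n(T)\le C\Big(\beta^{*2}n^2e^{-cT/n}+\frac{\sigma^2n^2\log^2n}{T}+\sigma^2n\Big).$$

*Proof:* Theorem 1 with an even division of the budget, Theorem 2 and Lemma 1 give everything except the exponential term of the lower bound.

For that term, choose a power of two in $(n/3,2n/3]$. Let the root have value zero and one child of this size, and put a fixed balanced matrix on the other child. Queries not lying within the first child can be simulated. After renaming $n$, it suffices to treat complete binary trees on $n=2^h$ leaves with values in $[\gamma,\beta^*]$, where $d=T/n$ satisfies $1\le d\le(n-1)/4$. Put $L=\lceil12d\rceil+24$.

*Case 1: $L<h$.* Given labels $z_1,\dots,z_n\in\{0,1\}^h$, let $\ell_{ij}$ be the length of the common prefix of $z_i$ and $z_j$, and set
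$$M^z_{ij}=\gamma(1+\ell_{ij})+\tfrac12\beta^*\,\mathbf 1[\ell_{ij}\ge L].$$
This matrix is admissible when $z$ is a bijection. We analyze a query one coordinate at a time, an idea used for exact reconstruction by Bastide and Groenland [7].

Fix the noise and the internal randomness. The algorithm becomes a decision tree that reads at most $T$ of the numbers $\ell_{ij}$. Let $\mathbb P$ make the labels independent and uniform. A transcript imposes linear equations over $\mathbb F_2$, each involving a single coordinate of the labels. Given the transcript, the coordinates of $z_i\oplus z_j$ are therefore independent, and each is constant or uniform.

The possible next answers thus have probabilities $2^{-1},2^{-2},\dots,2^{-g},2^{-g}$ for some $g\ge0$, with a single answer when $g=0$. Their square roots sum to at most $1+\sqrt2<e$. By induction, the complete transcripts $\omega$ satisfy
$$\sum_\omega\sqrt{\mathbb P(\omega)}\le e^T.\tag{7}$$

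For a bijection, the first $L$ bits divide the indices into clusters of size $b=2^{h-L}\ge2$. Call $z$ *good* if it is a bijection and the algorithm's error on $M^z$ is at most $\varepsilon=\beta^{*2}n(b-1)/32$. Suppose $z,z'$ are good and have the same transcript. Then $\|M^z-M^{z'}\|_F^2\le4\varepsilon$. An ordered pair that is clustered together by $z$ and separated by $z'$ contributes at least $\beta^{*2}/4$. So at least half of the $n(b-1)$ ordered pairs clustered together by $z$ stay together under $z'$.

In each cluster $B$ of $z$, choose a largest subset $B'$ lying in one cluster of $z'$. At most $b(|B'|-1)$ ordered pairs of $B$ stay together, so $\sum_B(|B'|-1)\ge n/4$. For fixed $z$ there are at most $2^n$ choices of these subsets. For each choice, the probability that independent labels agree in their first $L$ bits on every $B'$ is at most $2^{-Ln/4}$. Consequently, for every $\omega$,
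$$\mathbb P(\omega,\text{ good})\le\min\{\mathbb P(\omega),\,2^{n-Ln/4}\}\le\sqrt{\mathbb P(\omega)}\;2^{n/2-Ln/8}.$$

A bijection occurs with probability $n!/n^n\ge e^{-n}$. By (7), a uniformly random bijection is good with probability at most $e^{n+T}2^{n/2-Ln/8}\le1/2$. Averaging over the noise and the internal randomness, the risk is at least
$$\varepsilon/2\ge\beta^{*2}n^22^{-L}/128\ge c\beta^{*2}n^2e^{-9d}.$$

*Case 2: $L\ge h$.* Now $n^2\le Ce^{17d}$, so a lower bound of $c\beta^{*2}e^{-Cd}$ suffices. Fix a bijection and let $M^0_{ij}=\gamma(1+\ell_{ij})$. Let $b$ be the least power of two with $b\ge4d+1$, so that $b\le\min(n,10d)$. The blocks of size $b$ contain $n(b-1)/2\ge2T$ pairs. For one such pair $\{i,j\}$, the event $E$ that it is never read has $\mathbb P_0(E)\ge1/2$.

Obtain $M^1$ by exchanging $i$ with the sibling of $j$, which makes $i$ and $j$ siblings. Only entries within this block that involve an exchanged index can change. In either matrix, a row of the block exceeds the block's value by $t\gamma$ on $b2^{-t-1}$ entries, for $0\le t<\log_2b$. The squared excesses in a row sum to at most $3\gamma^2b$. They are nonnegative, so $M^0$ and $M^1$ are at squared distance at most $12\gamma^2b$ over unordered pairs. Cauchy–Schwarz, applied to the Gaussian likelihood ratio of the full data, gives
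$$\mathbb P_1(E)\ge\mathbb P_0(E)^2e^{-12\rho^2b}\ge\tfrac14e^{-120\rho^2d}.$$

Obtain $M^2$ from $M^1$ by raising the value of the block $\{i,j\}$ by $\beta^*/2$. It is admissible. With the same noise and randomness, the runs on $M^1$ and $M^2$ coincide on $E$. Their risks therefore sum to at least $\mathbb P_1(E)\beta^{*2}/8$. ∎

### C. Exact Asymptotics

Let $V(m,b)$ be the minimax risk for a *fully observed* $m\times m$ matrix with an $\eta$-balanced binary tree, gap $\gamma$ and values in $[0,b]$. Define
$$\kappa=\sup_{m,b}\frac{V(m,b)}{\sigma^2m},$$
where the supremum is over nonempty classes. It is positive, as $m=2$ shows, and finite by Lemma 4. By scaling, it depends only on $\rho$ and $\eta$.

We use the minimax theorem [16] in the following form. For a Gaussian mean in a compact subset of Euclidean space, under squared error, there exist a minimax estimator and a prior whose Bayes risk equals the minimax risk. Each class above is a finite union of compact polytopes, so the theorem applies.

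**Theorem 4.** *Suppose $\beta^*/\gamma\le n^{O(1)}$, $T\le\binom n2$ and $T/(n\log n)\to\infty$. Then*
$$R_n(T)=(1+o(1))\,\sigma^2\Big(\kappa n+\frac{2\eta(1-\eta)}{H(\eta)^2}\cdot\frac{n^2\log^2n}{T}\Big).$$

*Proof:* For the upper bound, run COMPLETE with $T_1=\lfloor\sqrt{Tn\log n}\rfloor$ and $T_2=T-T_1\sim T$. Case (b) applies with $s/\log n\to\infty$, so failure of GROW contributes $o(\sigma^2)$.

In a binary tree, a nonempty bag $B_S$ is either $S$ or a child of $S$. For large $n$ it is therefore a block, of size greater than $\eta s$. Replace DENOISE on each bag $B$ by a minimax estimator for the class defining $V(|B|,\beta^*)$. In the ideal procedure of Theorem 1, the bags then contribute at most $\kappa\sigma^2n$.

The blocks with $K_S\ne\emptyset$ are the internal nodes of a binary tree whose leaves are the nonempty bags. There are at most $n/(\eta s)=o(n)$ of them. Equation (5) and Lemma 1 give the upper bound.

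For the lower bound, fix a nonempty class $(m,b)$. Starting from $[n]$, split every set of size $q\ge2m$ into a part of size $m\lceil\eta q/m\rceil$ and the remainder. Both parts have size at least $\max(\eta q,m)$. Indeed, for $q\le3m$ they have sizes $m$ and $q-m$, and for $q>3m$ the remainder exceeds $q-\eta q-m\ge q/3$. The terminal sets have size $m$, except possibly one of size less than $2m$. Call the sets that were split *upper blocks*.

Give the upper blocks the independent priors of Theorem 2. On each terminal set of size $m$, independently draw a matrix from a least favourable prior for $V(m,b)$, and add $2\gamma\eta^{-1}\log n$ to its values. On the exceptional set, use a fixed balanced matrix with values at most $2m\gamma$, shifted in the same way. For large $n$, all resulting matrices are admissible.

By independence, observations outside a terminal set carry no information about its entries. The Bayes risk within terminal sets is therefore at least $(n/m-2)V(m,b)$.

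The proof of (6) applies unchanged to the upper blocks, since each of their values is independent of all other unknowns. The remaining entries thus contribute at least $2\sigma^2W_+^2/(T+\lambda n)$, where $W_+$ is the sum of $\sqrt{w_S}$ over upper blocks.

Blocks of size at least $\log n$ split in proportion $\eta+o(1)$, uniformly. The telescoping in (1), restricted to these blocks, gives $\sum|S|H(p_S)\ge n\log n-n\log\log n$. Hence $2W_+^2\ge(1-o(1))a_\eta n^2\log^2n$, and
$$R_n(T)\ge(1-o(1))\Big(\frac{V(m,b)}m\,n+\frac{a_\eta\sigma^2n^2\log^2n}T\Big).$$
Choosing $V(m,b)/m$ arbitrarily close to $\kappa\sigma^2$ finishes the proof. ∎

**Corollary 1.** *Under the same conditions on $\beta^*$, if $T/(n\log^2n)\to t\in(0,\infty)$, then*
$$\frac{R_n(T)}{R_n\big(\binom n2\big)}\longrightarrow1+\frac{a_\eta}{\kappa t}.$$

By monotonicity in $T$, selective sampling comes within a constant factor of full observation exactly when $T=\Omega(n\log^2n)$. It is asymptotically as good as full observation exactly when $T/(n\log^2n)\to\infty$.

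## VI. Discussion

For balanced trees with polynomially bounded values, the error passes through three regimes. It falls exponentially in $T/n$ until $T$ is of order $n\log n$. It then falls as $1/T$ until $T$ is of order $n\log^2n$, after which it stays of order $\sigma^2n$. Several questions remain.

First, the constants in the exponents of Theorem 3 do not match. Finding the exact exponent would locate the first transition precisely.

Second, $\kappa$ is defined by a variational formula, and we have not shown that the estimator attaining it is efficient. The polynomial-time algorithm attains the exact asymptotic risk for $n\log n\ll T\ll n\log^2n$, and the optimal order for larger $T$.

Finally, we assume that $k$, $\gamma$ and $\sigma$ are known, and we have not optimized the dependence on $k$ and $\rho$. The tradeoff for growing branching or vanishing signal-to-noise ratio is not settled here.
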